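# Repeated Allocation with Scarce Audits and a Unique Truthful Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We study audited repeated allocation (`ARA`), where a planner with neither money nor priors serves $K$ strategic agents for $T$ rounds and may audit a recipient after allocating. Time-independent regret with $O(\log T)$ audits was known only at one specially constructed equilibrium, in which the agents know each other's distributions. For all equilibria, the best guarantee had a product of regret and audits linear in $T$. Our main mechanism, `IBAM`, makes truth-telling the *unique* equilibrium, whatever the agents believe about each other, provided that each agent expects her own future values to be at least $c>0$. For a single item and independent, stationary values, it has $O(K/c)$ regret with $O(K c^{-2}\log T)$ audits. The guarantee extends to correlated and time-dependent values. A generalization, `G-IBAM`, implements matchings and combinatorial allocation rules, which need not maximize welfare, in all but $O(K/c)$ rounds in expectation. Finally, we prove that regret of order $K/c$ is optimal among ex-post truthful mechanisms, and that some stationarity is necessary for logarithmically many audits to suffice.

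## 1 Introduction

| Mechanism | Allocation | Equilibria covered | Regret | Audits |
|---|---|---|---|---|
| Fixed-rate audits (Dai et al. 2025) | one item | all | $K(K-1)/p$ | $pT$ |
| `AdaAudit` (Dai et al. 2025) | one item | one | $O(K^2)$ | $O(K^3\log T)$ |
| `BAM` (Theorem 1)† | one item | all | $O(K/(cp))$ | $pT+1/4$ |
| `IBAM` (Theorem 2)† | one item | all | $O(K/c)$ | $O\big(\frac{K\log T}{c\beta}\big)$ |
| `G-IBAM` (Theorem 3)† | $L$-regular rule | all | $O(LK/c)$ | $O\big(\frac{LK\log T}{c\beta}\big)$ |

*Table 1: Bounds for values that are i.i.d. over time. Here $p$ is a tunable audit rate and $\beta$ bounds from below each agent's average value when she is served. † indicates that the mechanism relies on Assumption 1 and that its only equilibrium is truth-telling.*

Repeated allocation without money is a sequential decision problem with one planner and $K$ self-interested agents. In each of $T$ rounds, the agents privately observe their values for a resource and send reports, and the planner decides who is served. The problem arises when an organization shares computing time, or when a food bank distributes donations. Performance is measured by *regret*, the welfare lost relative to a planner who sees the true values. Most mechanisms with small regret need to know the value distributions (Jackson and Sonnenschein 2007; Balseiro, Gurkan, and Sun 2019).

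Recently, Dai, Blanchard, and Jaillet (2025) showed that a few *audits* can replace this knowledge. An audit reveals the winner's true value but cannot undo the allocation. Their mechanism `AdaAudit` has $O(K^2)$ regret with $O(K^3\log T)$ audits. It learns how much each agent would lose by being excluded, and it relies on the agents, who know all the distributions, to flag biased estimates. The guarantee holds at one equilibrium, which need not be truthful. For *every* equilibrium, their guarantee is regret $K(K-1)/p$ with $pT$ audits.

In this paper, we ask whether time-independent regret and logarithmically many audits can be achieved in every equilibrium, when neither the planner nor the agents know the distributions. We call the model *Audited Repeated Allocation* (`ARA`). We answer the question positively whenever each agent expects the resource to keep some value for her. We treat two scenarios: a *single item*, as in earlier work, and *general allocation rules*, such as matchings of agents to channels.

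With linearly many audits the task is easy: promise each agent a few items at the end, and audit every winner. With audit probability $p$, however, a liar must stand to lose about $1/p$ items, and giving these away costs regret of order $1/p$. An agent's own future wins could serve as a free deposit, but an agent who expects to stop winning is not deterred by them. We therefore *insure* these wins. The planner guarantees each agent a small fraction of her past winnings and pays any shortfall in kind. Every agent then has a large stake under all admissible beliefs, while under the true distribution the expected total payout is $O(1)$ per agent.

### 1.1 Contributions

For a single item (Section 3), we propose two mechanisms, `BAM` and `IBAM`. The first introduces a punishment that affects no other agent and keeps the punished agent truthful, so that backward induction gives a unique equilibrium. The second adds the insurance. As Table 1 shows, for constant $c$ and $\beta$, it reduces the number of audits needed for time-independent regret in all equilibria from linear to logarithmic in $T$. It needs no flags, no common prior, and no independence between agents.

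For general allocation (Section 4), `G-IBAM` gives the same type of guarantee for every rule that satisfies a regularity condition. This includes every rule that serves all agents, whatever its objective.

In one respect our setting is narrower than that of Dai et al. (2025): we assume a lower bound $c$ on every agent's expected value. Appendix B shows that exact truthfulness has this cost, since every ex-post truthful mechanism has regret $\Omega(\min\{T,K/c\})$. It also shows that, on arbitrary value sequences, such mechanisms cannot avoid a linear trade-off between regret and audits.

### 1.2 Related Works

**Repeated Allocation without Money.** With known distributions, near-efficiency can be obtained through quotas (Jackson and Sonnenschein 2007), artificial currencies (Gorokh, Banerjee, and Iyer 2021), or promised utilities (Balseiro et al. 2019; Blanchard and Jaillet 2024). Yin, Agrawal, and Zeevi (2022) remove the prior when all agents share one distribution.

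**Mechanisms with Audits.** Costly verification goes back to Townsend (1979). Ben-Porath, Dekel, and Lipman (2014) and Mylovanov and Zapechelnyuk (2017) study one-shot allocation with known priors. Das, Yu, and Zhang (2026) learn audit policies in a model with payments and penalties. The closest work is Dai et al. (2025). We take from it the single-item model and the principle of auditing a winner at a rate inversely proportional to her future stake. They estimate this stake, whereas we enforce a lower bound on it.

**Unique and Robust Implementation.** Uniqueness through backward induction is classical (Moore and Repullo 1988), as is the use of a rare lottery to create strict incentives (Abreu and Matsushima 1992). Both papers assume that the agents know each other's preferences. Independence from beliefs is the theme of Bergemann and Morris (2005). Using a deferred reward as a bond is an idea of Becker and Stigler (1974).

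## 2 Audited Repeated Allocation

**Basic model.** There are $K\ge2$ agents. Agent $i$ has a finite set $X_i$ of bundles, including the empty bundle $\emptyset$. The set $\mathcal X\subseteq\prod_iX_i$ of feasible allocations is closed under replacing any bundle by $\emptyset$. Each agent has a *default bundle* $e_i\ne\emptyset$ that can be given to her alone. A valuation of agent $i$ is a map $X_i\to[0,1]$ that vanishes at $\emptyset$ and belongs to a given measurable domain $V_i$. In the *single-item* case, $e_i$ is the item, at most one agent receives it, and $V_i=[0,1]$.

**Audit mechanism.** The planner commits to a mechanism. In round $t$, each agent observes her valuation $u_{t,i}\in V_i$, and the agents simultaneously report $v_{t,i}\in V_i$. The planner chooses $a_t\in\mathcal X$. It may then audit any *recipient*, meaning an agent with $a_{t,i}\neq\emptyset$, and learn her valuation $u_{t,i}$. Agent $i$ maximizes the expectation of $\sum_tu_{t,i}(a_{t,i})$.

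**Beliefs and equilibrium.** Values are exogenous. A *value process* specifies the law of $u_t$ given $u_{<t}=(u_1,\dots,u_{t-1})$, for each $t$. Agent $i$ evaluates the future with her own value process $P^i$. This may differ from the other agents' processes and from the true process $P$.

**Assumption 1.** For a known $c\in(0,1]$, we have $\mathbb E_{P^i}[u_{t,i}(e_i)\mid u_{<t}]\ge c$ for all $i$, $t$, and $u_{<t}$.

For example, an agent may be uncertain about the i.i.d. law of the values, as long as she is sure that her own mean is at least $c$.

An agent remembers her own values and reports, and may observe any other part of the history. At each information set, she holds an arbitrary belief about the history and the current values, compatible with her observations. A strategy profile is an *equilibrium* if every agent's strategy is optimal at every information set, given these beliefs. We impose no consistency on beliefs, so this notion includes all perfect Bayesian equilibria.

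**Definition 1.** A mechanism is *uniquely truthful* if the following hold for all processes $P^i$ satisfying Assumption 1 and all beliefs:

1. truth-telling is an equilibrium,
2. in every equilibrium, each agent reports truthfully at every information set where a report is requested.

**Regret.** The planner wants to implement a measurable *rule* $f:\prod_iV_i\to\mathcal X$. For a single item, $f$ selects the highest report, with ties broken by index. The *score* of agent $i$ at a profile $v$ is $y_i(v):=v_i(f_i(v))$. Under $P$ and truthful play, we define the regret and the expected number of missed rounds as

$$R(T):=\mathbb E\sum_{t=1}^T\sum_{i=1}^K\big(y_i(u_t)-u_{t,i}(a_{t,i})\big),\qquad M(T):=\mathbb E\sum_{t=1}^T\mathbb 1\{a_t\ne f(u_t)\}.$$

We write $B(T)$ for the expected number of audits. For a uniquely truthful mechanism, these quantities describe every equilibrium. The next assumption is used only to bound them and plays no role in the incentives.

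**Assumption 2.** There are a known $\kappa\ge1$, an unknown $\beta\in(0,1]$, and unknown $\mu_1,\dots,\mu_K\ge0$ such that, under $P$ and for all $i$ and $t$,

$$\mu_i\le\mathbb E[y_i(u_t)\mid u_{<t}]\le\kappa\mu_i,\qquad \beta\Pr\big(f_i(u_t)\ne\emptyset\mid u_{<t}\big)\le\mathbb E[y_i(u_t)\mid u_{<t}].$$

The first condition holds with $\kappa=1$ when the profiles $u_t$ are i.i.d., with any correlation between agents. The second holds whenever every served agent has value at least $\beta$. For a single item and independent agents with means at least $c$, it holds with $\beta=c$ (Lemma 10). The $\mu_i$ may be arbitrarily small.

**Main goal and motivating examples.** We seek a uniquely truthful mechanism with $R(T)$ independent of $T$ and $B(T)\in O(\log T)$. On a shared cluster, for instance, inspecting a finished job is costly, and one team knows little about another team's workload. Each team does, however, expect machine time to remain useful to it.

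## 3 Mechanisms for Single-Item Audited Repeated Allocation

We first describe a framework shared by all our mechanisms. We then present the *Bonded Audit Mechanism* (`BAM`) as a baseline, followed by the *Insured Bonded Audit Mechanism* (`IBAM`).

### 3.1 Preliminaries

Algorithm 1 has $n=T-Km$ *bidding rounds*, followed by $m$ *settlement rounds* for each agent. It is specified by $m$, make-up probabilities $x_{t,i}$, and audit probabilities $p_{t,i}$. These probabilities depend only on the reports made before round $t$. The counter $k_i$ records the detected lies of agent $i$.

> **Algorithm 1: Bonded audit framework**
>
> **Input:** rule $f$, bond length $m$, rules for $x_{t,i}$ and $p_{t,i}$
>
> 1. **Initialization:** $n\gets T-Km$, $\varepsilon\gets1/(4T)$, and $k_i\gets0$ for all $i$.
> 2. **For** $t=1,\dots,n$:
>    1. Collect the reports $v_t$ of all agents.
>    2. Draw exactly one of the following.
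>       - *Spot round for $i$*, with probability $\varepsilon/K$ for each $i$: give $e_i$ to $i$ alone, and audit her.
>       - *Make-up round for $i$*, with probability $x_{t,i}$ for each $i$: give $e_i$ to $i$ alone if $k_i=0$, and otherwise allocate nothing.
>       - *Regular round*, with probability $z_t:=1-\varepsilon-\sum_ix_{t,i}$: give $f_i(v_t)$ to each $i$ with $k_i=0$, and nothing to the others. Audit each recipient $i$ with probability $p_{t,i}$.
>    3. For each audited $i$ with $u_{t,i}\ne v_{t,i}$, set $k_i\gets k_i+1$.
> 3. **Settlement:** for each $i$, in each of her $m$ rounds, give $e_i$ to $i$ alone with probability $2^{-k_i}$. No reports are collected.

A detected liar is not removed. Her reports still enter $f$, and whatever she wins is withheld. Removing her would change her rivals' prospects, and they might then misreport in order to get her caught. The spot rounds and the shrinking settlement keep her strictly truthful after any number of detections.

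### 3.2 Warm-up: The `BAM` Mechanism

For $p\in(0,1]$, `BAM` runs Algorithm 1 with $x_{t,i}=0$, $p_{t,i}=p$, and $m=\lceil2/(cp)\rceil$. The settlement alone deters lies. The proof of the following theorem is in Appendix A.1.

**Theorem 1.** *For a single item and $T>Km$, `BAM` is uniquely truthful. For every true value process, it has*

1. *regret $R(T)\le K\lceil2/(cp)\rceil+1/4$,*
2. *audit complexity $B(T)\le pT+1/4$.*

The product of these bounds is linear in $T$. By Theorem 5, this cannot be avoided on arbitrary value sequences. We next use stationarity to reduce the cost without letting the incentives depend on it.

### 3.3 The `IBAM` Mechanism

We split the bidding rounds into consecutive blocks $I_1,\dots,I_J$ of lengths $\ell_1,\dots,\ell_J$. The lengths grow geometrically from $1$ and then shrink geometrically to $1$. Adjacent lengths differ by a factor of at most $2$, and $J\le4\log_2T$ (Lemma 8). Set

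$$m=\lceil4/c\rceil,\qquad\gamma=\frac18,\qquad\theta=\frac1{16\kappa},\qquad\alpha=\frac{c\gamma\theta}2. \tag{1}$$

The *block score* and the *deficit* of agent $i$ are

$$Y_{b,i}:=\sum_{t\in I_b}y_i(v_t),\qquad D_{b,i}:=\big(\theta Y_{b-2,i}-Y_{b,i}\big)^+\quad(b\ge3),$$

with $D_{b,i}:=0$ for $b\le2$. `IBAM` runs Algorithm 1 with the following probabilities for $t\in I_b$:

$$x_{t,i}=\frac{\gamma D_{b-1,i}}{\ell_b},\qquad p_{t,i}=\begin{cases}\dfrac1{1+\alpha Y_{b-1,i}}&\text{if }2\le b\le J-2,\\[2mm]1&\text{otherwise.}\end{cases} \tag{2}$$

Consider an agent in block $b$. Either she scores at least $\theta Y_{b-1,i}$ in block $b+1$, or she is compensated for her deficit in block $b+2$. In both cases, a detected lie costs her an amount proportional to $Y_{b-1,i}$, which justifies the audit rate. Only a fraction $\gamma$ of the deficit is paid, so it is never worthwhile to give up a win in order to collect insurance. This matters because losers cannot be audited.

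**Theorem 2.** *For a single item and $T\ge Km+2$, `IBAM` is uniquely truthful. Under Assumption 2, it has*

1. *time-independent regret $R(T)\le6K/c$,*
2. *audit complexity $B(T)\le\dfrac{2048\,\kappa^2K\log_2T}{c\beta}$.*

*In particular, if the values are i.i.d. over time and independent across agents, with means at least $c$, then the choice $\kappa=1$ gives $B(T)\in O(Kc^{-2}\log T)$.*

The proof is in Appendix A.2. For $T<Km+2$, allocating nothing already meets both bounds. Theorem 4 shows that the regret bound is tight in both $K$ and $c$.

## 4 Mechanisms for General Audited Repeated Allocation

Under a general rule, one report can change the scores of many agents, and hence their insurance. An agent who ends up with nothing could exploit this without being audited. We first state a condition that limits this influence, and then extend `IBAM`.

### 4.1 Regular Rules

**Definition 2.** For $L\ge2$, a rule $f$ is *$L$-regular* if

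1. $\sum_iy_i(v)\le L/2$ for every profile $v$,
2. $\|y(v)-y(v')\|_1\le L\,y_i(v)$ whenever $v$ and $v'$ differ only in the report of agent $i$ and $f_i(v')=\emptyset$.

Lemma 9 verifies the following examples.

- **Identical items.** Giving $r$ items to the $r$ highest reports is $2r$-regular.
- **Rules that serve everyone.** Every rule that always gives each agent a nonempty bundle is $2K$-regular. This includes matching all agents to channels by total value, by minimum value, or by the product of values.
- **Combinatorial allocation.** Suppose that feasible allocations have at most $r$ recipients and that all valuations take values in $\{0\}\cup[\nu,1]$. Then welfare maximization, with suitable tie-breaking, is $(2r/\nu)$-regular.

### 4.2 The `G-IBAM` Mechanism

`G-IBAM` is Algorithm 1 with the rule $f$ and the choices (1) and (2), except that $\gamma=1/(4L)$. The proof of its guarantee is in Appendix A.3.

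**Theorem 3.** *For every $L$-regular rule and $T\ge Km+2$, `G-IBAM` is uniquely truthful. Under Assumption 2, it has*

1. *expected number of missed rounds $M(T)\le6K/c$,*
2. *time-independent regret $R(T)\le3LK/c$,*
3. *audit complexity $B(T)\le\dfrac{1024\,L\kappa^2K\log_2T}{c\beta}$.*

The theorem requires neither efficiency nor monotonicity of $f$. Recall that an audit reveals the recipient's whole valuation. For identical items with unit demand, this is a single number.

## 5 Conclusion

We showed that insuring an agent's future winnings lets a prior-free planner make truth-telling the unique equilibrium, with time-independent regret and logarithmically many audits. The regret is optimal among ex-post truthful mechanisms. We do not prove that the audit bound is optimal, and its dependence on $c$ may be improvable. Our mechanisms need exact audits, a known horizon, and a commitment to withhold resources off the equilibrium path. A natural next step is to allow audits that return only a noisy sample of the value.

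## References

Abreu, D.; and Matsushima, H. 1992. Virtual implementation in iteratively undominated strategies: Complete information. *Econometrica* 60(5).

Balseiro, S. R.; Gurkan, H.; and Sun, P. 2019. Multiagent mechanism design without money. *Operations Research* 67(5).

Becker, G. S.; and Stigler, G. J. 1974. Law enforcement, malfeasance, and compensation of enforcers. *Journal of Legal Studies* 3(1).

Ben-Porath, E.; Dekel, E.; and Lipman, B. L. 2014. Optimal allocation with costly verification. *American Economic Review* 104(12).

Bergemann, D.; and Morris, S. 2005. Robust mechanism design. *Econometrica* 73(6).

Blanchard, M.; and Jaillet, P. 2024. Near-optimal mechanisms for resource allocation without monetary transfers. arXiv:2408.10066.

Dai, Y.; Blanchard, M.; and Jaillet, P. 2025. Non-monetary mechanism design without priors: Achieving efficiency via adaptive costly audits. arXiv:2502.08412, version of May 2026. Preliminary version in *COLT 2025*.

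Das, S.; Yu, F.-Y.; and Zhang, Y. 2026. Optimally auditing adversarial agents. arXiv:2604.25085.

Gorokh, A.; Banerjee, S.; and Iyer, K. 2021. From monetary to nonmonetary mechanism design via artificial currencies. *Mathematics of Operations Research* 46(3).

Jackson, M. O.; and Sonnenschein, H. F. 2007. Overcoming incentive constraints by linking decisions. *Econometrica* 75(1).

Moore, J.; and Repullo, R. 1988. Subgame perfect implementation. *Econometrica* 56(5).

Mylovanov, T.; and Zapechelnyuk, A. 2017. Optimal allocation with ex post verification and limited penalties. *American Economic Review* 107(9).

Townsend, R. M. 1979. Optimal contracts and competitive markets with costly state verification. *Journal of Economic Theory* 21(2).

Yin, S.; Agrawal, S.; and Zeevi, A. 2022. Online allocation and learning in the presence of strategic agents. In *NeurIPS*.

## Appendix A: Analysis of `BAM`, `IBAM`, and `G-IBAM`

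We first reduce unique truthfulness to a comparison within one round. We then prove the three theorems, deferring the estimates on the insurance to Appendix A.4.

**Definition 3.** A *decision point* consists of a bidding round $t$, an agent $i$, a complete history before round $t$, the values $u_t$, and arbitrary round-$t$ reports of the other agents. Let $v$ be the profile in which $i$ reports $u_{t,i}$, and let $v'$ be one in which she reports something else. Let $U(v)$ and $U(v')$ be her expected utilities under $P^i$ in rounds $t,\dots,T$, when all agents are truthful after round $t$. The mechanism is *strict* if $U(v')<U(v)$ at every decision point, for every such $v'$ and every $P^i$ satisfying Assumption 1.

**Lemma 1.** *A strict mechanism is uniquely truthful.*

*Proof.* Suppose that the other agents are truthful, and take any continuation strategy of agent $i$. Replace her reports by truthful ones in round $n$, then in round $n-1$, and so on. At each replacement, all later play is truthful. By strictness, her expected utility does not decrease at any decision point, and so it does not decrease under any belief. Hence truth-telling is an equilibrium.

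Now take any equilibrium. Assume that all agents are truthful at all information sets after round $t$, which holds vacuously for $t=n$. Suppose that agent $i$ lies with positive probability at an information set of round $t$. Her belief and the others' strategies induce a distribution over decision points. This distribution does not depend on her report, because reports are simultaneous. By strictness, switching to the truth strictly increases her expected utility, a contradiction. Backward induction completes the proof. ∎

Dai et al. (2025) require optimality at each complete history before the current values are drawn. Under that definition, the same induction shows that reports are truthful almost surely after every history.

Fix a decision point and write $w_s:=u_{s,i}(e_i)$. Let $S$ be the sum of $w_s$ over the $m$ settlement rounds of agent $i$. Assumption 1 gives $\mathbb E S\ge cm$. Define

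$$H:=\sum_{s=t+1}^n\big(z_s\,y_i(u_s)+x_{s,i}\,w_s\big)\ge0,$$

where $x_s$ and $z_s$ are computed with the reports $v$ in round $t$ and truthful reports afterwards. Define $H'$ in the same way with $v'$ in place of $v$, using the same future values.

**Lemma 2.** *In Algorithm 1, if $k_i\ge1$ before round $t$, then $U(v')<U(v)$. If $k_i=0$, then*

$$U(v')-U(v)=z_t\big(u_{t,i}(f_i(v'))-y_i(v)\big)+\mathbb E[H'-H]-\pi\,\mathbb E[H'+S/2], \tag{3}$$

*where $\pi=\varepsilon/K+z_tp_{t,i}\mathbb 1\{f_i(v')\ne\emptyset\}$.*

*Proof.* The bundles of agent $i$ do not depend on the other agents' counters. Her own counter does not change after round $t$, since she is then truthful. Future values are independent of the round-$t$ reports and of the planner's coins.

If $k_i\ge1$, she is served only in spot and settlement rounds. A lie matters only if it is detected, which has probability $\varepsilon/K$. Thus $U(v')-U(v)=-(\varepsilon/K)2^{-k_i-1}\mathbb ES<0$.

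If $k_i=0$, the first term of (3) is the change in her round-$t$ utility, because $x_t$ and $z_t$ do not depend on the current reports. Her utility from spot rounds is the same under both reports. Her other future utility is $\mathbb E[H+S]$ after the truth, $\mathbb E[H'+S]$ after an undetected lie, and $\mathbb E[S/2]$ after a detected lie. The lie is detected with probability $\pi$, which gives (3). ∎

### A.1 Proof of Theorem 1

By Lemmas 1 and 2, it suffices to show that (3) is negative. There are no make-up rounds, so $H'=H$. Moreover, $\mathbb E[H'+S/2]\ge cm/2\ge1/p$.

If $f_i(v')=\emptyset$, the first term of (3) is nonpositive and $\pi>0$. Otherwise, the first term is at most $z_t$, while $\pi\,\mathbb E[H'+S/2]>z_t$. In both cases, (3) is negative.

Under truthful play, only spot and settlement rounds incur regret, at most $1$ each. The expected number of spot rounds is $\varepsilon n\le1/4$. Both bounds follow. ∎

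### A.2 Proof of Theorem 2

By Lemma 9, the single-item rule is $2$-regular, and `IBAM` is `G-IBAM` with $L=2$. The claims follow from Theorem 3. The final statement follows from Lemma 10. ∎

### A.3 Proof of Theorem 3

**Truthfulness.** By Lemma 3, the mechanism is well defined and $z_t\ge1/2$. By Lemmas 1 and 2, it again suffices to show that (3) is negative. Lemma 4 gives $\mathbb E[H'+S/2]\ge2/p_{t,i}>0$.

Suppose that $f_i(v')=\emptyset$. The first term of (3) equals $-z_ty_i(v)\le-y_i(v)/2$. By Lemma 3 and the second regularity condition, the second term is at most $y_i(v)/2$. The last term is strictly negative, so (3) is negative.

Suppose that $f_i(v')\neq\emptyset$. The first term is at most $z_t$. The first regularity condition gives $\|y(v)-y(v')\|_1\le L$, so by Lemma 3 the second term is at most $1/2\le z_t$. Therefore

$$U(v')-U(v)\le2z_t-\Big(\frac\varepsilon K+z_tp_{t,i}\Big)\frac2{p_{t,i}}<0.$$

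**Regret.** Under truthful play, all counters stay at zero, and every regular round implements $f(u_t)$. Counting settlement, spot, and make-up rounds gives

$$M(T)\le Km+\varepsilon n+\gamma\sum_{i,b}\mathbb ED_{b,i}\overset{(a)}\le K\Big(\frac4c+1\Big)+\frac14+\frac{7K}8\overset{(b)}\le\frac{6K}c,$$

where (a) uses Lemma 6 and $\gamma\le1/8$, and (b) uses $K\ge2$ and $c\le1$. A missed round costs at most $L/2$, so $R(T)\le3LK/c$.

**Audits.** Spot rounds contribute at most $1/4$. Blocks $1$, $J-1$, and $J$ contain at most four rounds in total, and contribute at most $4K$. Applying Lemma 7 to the remaining blocks gives

$$B(T)\le\frac14+4K+(J-3)^+\,\frac{256L\kappa^2K}{c\beta}\le J\,\frac{256L\kappa^2K}{c\beta}.$$

The claim follows from $J\le4\log_2T$. ∎

### A.4 Detailed Lemmas Required to Analyze `G-IBAM`

**Incentive lemmas.** The next two lemmas hold for arbitrary past reports and do not use Assumption 2.

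**Lemma 3.** *In every bidding round, $z_t\ge1/2$. At every decision point and for all future values,*

$$|H'-H|\le\frac{\|y(v)-y(v')\|_1}{2L}.$$

*Proof.* Let $t\in I_b$. If $b\le3$, then $x_t=0$. Otherwise,

$$\sum_jx_{t,j}\le\frac{\gamma\theta}{\ell_b}\sum_jY_{b-3,j}\le\gamma\theta\cdot\frac L2\cdot\frac{\ell_{b-3}}{\ell_b}\le\frac1{16},$$

since $\ell_{b-3}\le8\ell_b$. Together with $\varepsilon\le1/4$, this gives $z_t\ge1/2$.

Substituting the definition of $z_s$, the round-$s$ term of $H$ equals

$$(1-\varepsilon)y_i(u_s)+x_{s,i}\big(w_s-y_i(u_s)\big)-\sum_{j\ne i}x_{s,j}\,y_i(u_s).$$

The coefficient of each $x_{s,j}$ lies in $[-1,1]$. Hence $|H'-H|\le\sum_{s,j}|x'_{s,j}-x_{s,j}|$, where primes refer to the reports $v'$.

Let $\Delta_j=|y_j(v)-y_j(v')|$. Replacing $v$ by $v'$ changes $Y_{b,j}$ by $\Delta_j$ and leaves the other block scores of $j$ unchanged. Thus only $D_{b,j}$ and $D_{b+2,j}$ can change, by at most $\Delta_j$ and $\theta\Delta_j$ respectively. By (2),

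$$\sum_s|x'_{s,j}-x_{s,j}|\le\gamma(1+\theta)\Delta_j\le\frac{\Delta_j}{2L}.$$

Summing over $j$ completes the proof. ∎

**Lemma 4.** *At every decision point, $\mathbb E[H'+S/2]\ge2/p_{t,i}$.*

*Proof.* Let $t\in I_b$. We have $\mathbb ES/2\ge cm/2\ge2$, which proves the claim for $b\in\{1,J-1,J\}$.

For the other blocks, keep only the terms of $H'$ from $I_{b+1}$ and $I_{b+2}$:

$$\mathbb EH'\overset{(a)}\ge\mathbb E\Big[\frac12Y_{b+1,i}+\frac{\gamma D_{b+1,i}}{\ell_{b+2}}\sum_{s\in I_{b+2}}w_s\Big]\overset{(b)}\ge\mathbb E\Big[\frac12Y_{b+1,i}+c\gamma D_{b+1,i}\Big]\overset{(c)}\ge c\gamma\theta\,Y_{b-1,i}.$$

Inequality (a) uses $z'_s\ge1/2$ and truthfulness in block $b+1$. Inequality (b) uses Assumption 1 and the fact that $D_{b+1,i}$ is determined before block $b+2$. Inequality (c) uses $c\gamma\le1/2$ and $Y_{b+1,i}+D_{b+1,i}\ge\theta Y_{b-1,i}$.

Therefore $\mathbb E[H'+S/2]\ge2+2\alpha Y_{b-1,i}=2/p_{t,i}$. ∎

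**Concentration bounds.** The remaining lemmas concern truthful play under $P$ and use Assumption 2. Fix an agent $i$, drop her index, and set $\lambda_b:=\mu\ell_b$. Let $\mathcal F_b$ be generated by the values drawn before block $b$.

**Lemma 5.** *For every block $b$,*

$$\mathbb E[e^{\phi Y_b}\mid\mathcal F_b]\le\begin{cases}\exp\big(\kappa\lambda_b(e^\phi-1)\big)&\text{if }\phi\ge0,\\ \exp\big(\lambda_b(e^\phi-1)\big)&\text{if }\phi\le0.\end{cases}$$

*Proof.* By convexity, $e^{\phi y}\le1+y(e^\phi-1)$ for $y\in[0,1]$. Take conditional expectations one round at a time. Use the upper bound $\kappa\mu$ when $\phi\ge0$ and the lower bound $\mu$ when $\phi\le0$, and then apply $1+a\le e^a$. ∎

**Lemma 6.** *We have $\sum_b\mathbb ED_b\le7$.*

*Proof.* Let $b\ge3$. Since $\ell_{b-2}\le4\ell_b$, we have $\mathbb ED_b\le\theta\,\mathbb EY_{b-2}\le4\theta\kappa\lambda_b=\lambda_b/4$. We also have

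$$\mathbb ED_b\overset{(a)}\le\mathbb Ee^{\theta Y_{b-2}-Y_b}\overset{(b)}\le\exp\Big(4\kappa\lambda_b(e^\theta-1)-\lambda_b(1-e^{-1})\Big)\overset{(c)}\le e^{-\lambda_b/3}.$$

Here (a) uses $a^+\le e^a$. Inequality (b) applies Lemma 5 first to block $b$ and then to block $b-2$. Inequality (c) uses $e^\theta-1\le1.04\,\theta$ for $\theta\le1/16$, so that $4\kappa(e^\theta-1)\le0.26$.

By Lemma 8, each $\lambda_b$ has the form $\mu2^j$, and each $j$ occurs at most three times. Using the first bound when $\lambda_b\le1$ and the second otherwise,

$$\sum_b\mathbb ED_b\le3\Big(\frac12+\sum_{j\ge0}e^{-2^j/3}\Big)\le3(0.5+1.6)<7.\qquad∎$$

**Lemma 7.** *For $2\le b\le J-2$, the expected number of audits of the agent in regular rounds of block $b$ is at most $256L\kappa^2/(c\beta)$.*

*Proof.* Given $\mathcal F_b$, Assumption 2 shows that $f$ serves her in at most $\kappa\lambda_b/\beta$ rounds of the block in expectation. This proves the claim if $\mu=0$, so let $\mu>0$. Her audit probability in the block is $\mathcal F_b$-measurable. Since $\alpha\le1$, Lemma 5 with $\phi=\log s$ gives

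$$\mathbb E\frac1{1+\alpha Y_{b-1}}\le\frac1\alpha\,\mathbb E\frac1{1+Y_{b-1}}=\frac1\alpha\int_0^1\mathbb E\big[s^{Y_{b-1}}\big]\,ds\le\frac1\alpha\int_0^1e^{-\lambda_{b-1}(1-s)}\,ds\le\frac1{\alpha\lambda_{b-1}}.$$

The expected number of audits is therefore at most $\kappa\lambda_b/(\alpha\beta\lambda_{b-1})\le2\kappa/(\alpha\beta)$. Finally, $\alpha=c/(128L\kappa)$. ∎

## Appendix B: Optimality of the Results

Both lower bounds concern a single item. They apply to every randomized mechanism whose allocation depends on the reports so far and on earlier audits.

**Definition 4.** A mechanism is *ex-post truthful on $[c,1]$* if truth-telling is a Nash equilibrium for every fixed sequence of values in $[c,1]$.

A fixed sequence in $[c,1]$ is a value process that satisfies Assumption 1. Hence every uniquely truthful mechanism is ex-post truthful on $[c,1]$.

### B.1 A Lower Bound on the Regret

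**Theorem 4.** *Let $0<c\le1/128$ and $T\ge K\ge2$. There are value distributions on $[c,1]$, independent across agents and rounds, on which every mechanism that is ex-post truthful on $[c,1]$ has*

$$R(T)\ge\frac1{96}\min\Big\{T,\ \frac{K-1}{128c}\Big\},$$

*regardless of the number of audits.*

*Proof.* Let $N=K-1$ and $q=1/(8N)$. Agent $K$ always has value $2/3$. Each agent $i\le N$ has value $1$ with probability $q$, value $1/3$ with probability $q$, and value $c$ otherwise. Set $q'=q(1-2q)^{N-1}$. Since $(1-2q)^N\ge3/4$, we have $q'N\ge3/32$.

Fix $u_{<t}$ and assume truthful play before round $t$. Let $g_{t,i}(a)$ be the probability that agent $i\le N$ receives the item in round $t$ when she reports $a$, agent $K$ reports $2/3$, and all others report $c$. Audits follow the allocation, so this probability does not depend on the true values in round $t$. Define

$$\delta_{t,i}:=\big(g_{t,i}(1)-g_{t,i}(1/3)\big)^+,$$

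which is a function of $u_{<t}$.

Each of these profiles with $a\in\{1/3,1\}$ is the true value profile with probability $q'$. Not serving $i$ when $a=1$, or serving her when $a=1/3$, costs at least $1/3$. The expected regret in round $t$ is therefore at least

$$\frac{q'}3\sum_{i\le N}\big(1-\mathbb E\delta_{t,i}\big). \tag{4}$$

Consider a window $W=\{s+1,\dots,s+N\}$. Let $\tilde u$ agree with $u$ up to the end of $W$, and afterwards give every agent $i\le N$ the value $c$ and agent $K$ the value $2/3$. Given $\tilde u$, let $Q_i$ be the expected number of items that $i$ receives after round $s$ under truthful play on $\tilde u$. Then $\sum_iQ_i\le T-s$.

For $t\in W$, let $E_{t,i}$ be the event that all of the following hold:

- $u_{t,i}=1/3$,
- every other agent $j\le N$ has value $c$ in round $t$,
- agent $i$ has value $c$ in all later rounds of $W$.

Then $\Pr(E_{t,i}\mid u_{<t})\ge3q'/4$.

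On $E_{t,i}$, consider the fixed sequence $\tilde u$. From round $t$ onwards, truth-telling gives agent $i$ at most $g_{t,i}(1/3)/3+cQ_i$. Reporting $1$ in round $t$ gives her at least $g_{t,i}(1)/3$. Ex-post truthfulness thus implies $\delta_{t,i}\le3cQ_i$.

For each $i$, at most one of the events $E_{t,i}$ with $t\in W$ occurs. Hence

$$\sum_{t\in W}\sum_{i\le N}\delta_{t,i}\mathbb 1\{E_{t,i}\}\le3c(T-s).$$

Taking expectations gives $q'\sum_{t\in W}\sum_{i\le N}\mathbb E\delta_{t,i}\le4c(T-s)$. If $T-s\le N/(128c)$, then by (4) the expected regret in $W$ is at least

$$\frac13\Big(\frac{3N}{32}-\frac N{32}\Big)=\frac N{48}.$$

Let $T'=\min\{T,N/(128c)\}$, so that $T'\ge N$. There are $\lfloor T'/N\rfloor\ge T'/(2N)$ disjoint such windows at the end of the horizon. Regret is nonnegative in every round, so $R(T)\ge T'/96$. ∎

For $c\le(K-1)/(128T)$, the bound is linear in $T$. Thus Assumption 1 cannot be dropped from Theorem 2.

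### B.2 Necessity of Stationarity

**Theorem 5.** *Let $K=2$ and $c\le1/3$. Suppose that a mechanism is ex-post truthful on $[c,1]$, and that on every fixed sequence in $[c,1]$ it has regret at most $R$ and at most $B$ expected audits. Then $(12R+1)(2B+1)>T$.*

*Proof.* Let agent 2 always have value $2/3$. In the sequence $\sigma^s$, agent 1 has value $1$ in the first $s$ rounds and $1/3$ afterwards. Set $d=\lfloor12R\rfloor+1$, and consider a window $W=\{s+1,\dots,s+d\}$ within the horizon.

On $\sigma^s$, each item that agent 1 receives after round $s$ gives her utility $1/3$ and causes regret $1/3$. Her expected truthful utility after round $s$ is therefore at most $R$.

In the truthful run on $\sigma^T$, let $Z$ be the number of items that she receives in $W$, and let $A$ be the event that she is audited in $W$. Each round in which she is not served costs at least $1/3$, so $\mathbb EZ\ge d-3R$.

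Now let her report $1$ throughout $W$ on $\sigma^s$. With the same coins for the planner, this run agrees with the truthful run on $\sigma^T$ until she is first audited in $W$. She thus receives at least $Z-d\,\mathbb 1\{A\}$ items in $W$. Ex-post truthfulness gives

$$\frac13\big(d-3R-d\Pr(A)\big)\le R.$$

Since $d>12R$, we obtain $\Pr(A)>1/2$. Summing over $\lfloor T/d\rfloor$ disjoint windows gives $2B\ge\lfloor T/d\rfloor$. Hence $T<d(2B+1)\le(12R+1)(2B+1)$. ∎

## Appendix C: Auxiliary Lemmas

**Lemma 8.** *Every integer $n\ge2$ can be written as $\ell_1+\dots+\ell_J$, where each $\ell_b$ is a power of two, each power occurs at most three times, $\ell_1=\ell_J=1$, adjacent lengths differ by a factor of at most $2$, and $2\le J\le4\log_2n$.*

*Proof.* Let $h\ge1$ be the largest integer with $2(2^h-1)\le n$. Start from the sequence $1,2,\dots,2^{h-1},2^{h-1},\dots,2,1$. The remainder $n-2(2^h-1)$ is less than $2^{h+1}$, so it is a sum of distinct powers among $1,\dots,2^h$. Insert these into the increasing half in sorted order. The resulting sequence has the stated properties, and $J\le3h+1\le4\log_2n$ because $2^h\le n$. ∎

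**Lemma 9.** *The three examples of Section 4.1 are regular with the stated constants.*

*Proof.* In each example, the first condition of Definition 2 holds because the scores are at most $1$ and there are at most $L/2$ recipients. For the second condition, let $v$ and $v'$ differ only in the report of $i$, with $f_i(v')=\emptyset$.

For identical items, break ties by index. If $i$ is not served at $v$, the recipients and their scores are the same at $v$ and $v'$. Otherwise, at $v'$ she is replaced by one agent $j$ with $v_j\le v_i$. Then $\|y(v)-y(v')\|_1=v_i+v_j\le2y_i(v)$.

For rules that serve everyone, the second condition is vacuous.

For combinatorial allocation, break ties by a fixed order on $\mathcal X$ that lists allocations with fewer recipients first. Every recipient then has a positive score, which is at least $\nu$. If $f_i(v)\ne\emptyset$, then $\|y(v)-y(v')\|_1\le2r\le(2r/\nu)\,y_i(v)$. If $f_i(v)=\emptyset$, both $f(v)$ and $f(v')$ are the first maximizer of the other agents' reported welfare among allocations that give $i$ nothing. Hence $y(v)=y(v')$. ∎

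**Lemma 10.** *For a single item, suppose that the values are i.i.d. over time and independent across agents, with means at least $c$. Then Assumption 2 holds with $\kappa=1$ and $\beta=c$.*

*Proof.* Take $\mu_i=\mathbb E\,y_i(u_1)$. Let $\psi(a)$ be the probability that agent $i$ wins when her value is $a$. By independence, $\psi$ is nondecreasing, so $u_{1,i}$ and $\psi(u_{1,i})$ have nonnegative covariance. Therefore

$$\mu_i=\mathbb E\big[u_{1,i}\,\psi(u_{1,i})\big]\ge\mathbb E[u_{1,i}]\;\mathbb E[\psi(u_{1,i})]\ge c\,\Pr\big(f_i(u_1)\ne\emptyset\big).\qquad∎$$
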